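# A Critical Dimension for Model-Free Covert Attacks on Watermarked Nonlinear Agents with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether ignorance of an agent's dynamics prevents a covert attack. The agent obeys $x^+=f(x)+u+w$ in $\mathbb R^n$, with $f$ bounded and Lipschitz and $w$ Gaussian. Its controller adds a Gaussian watermark to a bounded nominal command. The attacker reads and rewrites the sensor and actuator channels and is told the nominal command, but does not know $f$. For $n\le4$, a single attack works for every such $f$ and every such controller. It falsifies the state at almost all of $T$ steps and delays the commands by any chosen number of steps up to $T^{3/5}$, yet the defender's record differs from an honest one by $o(1)$ in total variation. For $n\ge5$, there is a distribution on Lipschitz functions for which a local detector that knows $f$ prevents this, provided the commands depend on $f$ only through the reported states. With probability tending to one, either it raises an alarm, or both injections are at most $T^{-c}$ at all but $T^{1-c}$ steps. Both results are asymptotic in $T$.

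## I. Introduction

An attacker who holds the sensor and actuator channels of an agent, and knows its dynamics, can drive the agent at will while showing the controller a simulation. This is the covert attack of [2]. Watermarking [3], [4] exposes attackers who cannot read the watermark, but an attacker on the actuator channel can read it. The only remaining protection is that the attacker may not know the dynamics.

Mousavi, Aryankia and Selmic [1] rely on this protection. They design a neural-network (NN) detector for formations of agents with unknown Lipschitz nonlinearities, and they set covert attacks aside because the attacker has no model. The attacker, however, sees every transition. The question is whether any detector can turn the attacker's initial ignorance into a lasting guarantee.

Earlier work mainly treats attackers who fit a model and then simulate it. In [5], deception probabilities are bounded for linear plants and for scalar plants in a reproducing kernel Hilbert space. In [6], the trade-off between learning time and deception time is found for linear plants; nonlinear plants, and attackers who interleave learning with attacking, are left open. More recent results concern finite Markov decision processes [7], and noise-free linear plants with a threshold detector [8]. We know of no earlier result that decides the question for Lipschitz dynamics against all attackers and all detectors.

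This paper decides it for the plant of [1], with Gaussian rather than bounded disturbances, and with bounded, Gaussian-watermarked commands. The contributions are:

1. For $n\le4$, an attack that needs no model and defeats every detector, including one that knows $f$ and stores all data (Theorem 1).
2. For $n\ge5$, a distribution on Lipschitz functions and a local detector that knows $f$ and authenticates both channels against every attacker, if the commands do not themselves disclose $f$ (Theorem 2).

The threshold has an informal explanation. A Lipschitz function can carry independent features of height about $T^{-1/n}$ at $T$ visited points. A detector that knows them forces the attacker to report points that the agent has really visited. It tolerates about $E=T^{1/2+1/n}$ withheld transitions, and a total squared distortion of about $E$. Rerouting a step to a withheld point costs a squared distance of about $E^{-2/n}$. Rerouting all $T$ steps is therefore affordable only if $(n+2)^2\ge2n^2$, that is, if $n\le4$.

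Several ingredients come from elsewhere. Recorded transitions are stitched together for policy evaluation in [9], [10], without total variation guarantees. Hiding a few fabricated samples among real ones is the idea of sample amplification [11]. We also use soft local times [12], regeneration by splitting [13], and Gaussian data splitting [14]. The aim of keeping unused points exactly random is shared with the online matching algorithm of [15].

Section II formulates the problem. Section III presents the attack, Section IV presents the detector, and Section V concludes. Theorem 1 is proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

The density of $N(0,sI)$ is $\phi_s$, and $P_s$ is convolution with $\phi_s$. The ball of radius $\varrho$ about the origin is $\mathcal B(\varrho)$. Limits are taken as the horizon $T\to\infty$, and $C$ denotes constants independent of $T$.

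A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. An event holds *overwhelmingly* if its complement has negligible probability. Unattributed concentration bounds are the Bernstein and Freedman inequalities, with a union bound over polynomially many events.

Put $R=(\log T)^{2/3}$. A Gaussian vector with bounded mean and covariance lies in $\mathcal B(R-1)$ overwhelmingly. On $\mathcal B(3R)$, two Gaussian densities with the same fixed covariance and bounded means agree within a factor $e^{CR}=T^{o(1)}$.

### B. System Model Without Attack

Consider one agent of the formation. It starts from a known state and obeys

$$x_{t+1}=f(x_t)+v_t+w_t,\qquad x_t\in\mathbb R^n. \tag{1}$$

Its controller receives a report $y_t$ and issues a command $u_t$. Without attack, $y_t=x_t$ and $v_t=u_t$. The vector $z_t=x_{t+1}-v_t=f(x_t)+w_t$ is called the *mark* of $x_t$.

**Assumption 1.** The $w_t$ are independent $N(0,I)$ vectors. The function $f$ belongs to the class $\mathcal F$ of functions whose supremum norm and Lipschitz constant are at most $F$.

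As in [1], agents are physically decoupled, and neighbours receive the sensor data $y_t$. The controller, observers, neighbours and leader therefore form one causal randomized system, which we call the *defender*.

**Assumption 2.** The command is $u_t=\bar u_t+e_t$. The watermark $e_t\sim N(0,\sigma^2I)$, with $\sigma>0$ fixed, is independent of the past and of the disturbances. The nominal command satisfies $|\bar u_t|\le U$. It is otherwise an arbitrary function of the reports so far, earlier watermarks and private randomness.

The adaptive NN controller of [1], saturated and then watermarked, is an example. The *transcript* is everything the defender sees up to time $T$. Its law without attack is called *nominal*.

### C. Attack Model

**Assumption 3.** At step $t$ the attacker sees $\bar u_t$ and $u_t$, applies any input $v_t$, sees $x_{t+1}$, and reports any $y_{t+1}$. It knows $n,F,U,\sigma,T$ and may randomize. It has no other access to $f$ and no prior data.

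### D. Poisson Processes

A *marked point* at $x$ carries an independent $N(f(x),I)$ mark. A *pool* is a marked Poisson process of intensity $B$ on $\mathbb R^n$. A *reservoir* is a marked Poisson process of unit intensity on $\mathbb R^n\times(0,\infty)$; its last coordinate is called height.

**Lemma 1.** Let $q$ be a probability density.

(a) (Mecke's formula [16, Thm. 4.1].) Weight the law of a pool $\Pi$ by $B^{-1}\sum_{x\in\Pi}q(x)$. The result is the law of a pool with one independent marked point of density $q$ added. Under this law, removing a point chosen with probability proportional to $q$ gives such a point and an independent pool.

(b) (Soft local times [12, Prop. 4.1].) In a reservoir, let $\tau$ be the least value of $h/q(x)$ over its points $(x,h)$. Remove the minimizing point, and lower every other point by $\tau q(x)$. Then $\tau$, the removed point and the new configuration are independent. They are a standard exponential variable, a marked point of density $q$, and a reservoir.

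The operation in (b) is called a *pop* with kernel $q$. Its inverse, a *push*, draws an exponential $\tau$, raises all points by $\tau q$, and inserts a given point $x$ at height $\tau q(x)$. Pushing an independent marked point of density $q$ into a reservoir gives a reservoir.

## III. Main Result

**Theorem 1.** Let $n\le4$ and let Assumptions 1–3 hold. For every integer $1\le D\le T^{3/5}$ there is an attack with the following properties. They hold uniformly over $f\in\mathcal F$ and over all defenders, including defenders that know $f$.

(i) The transcript is within $o(1)$ of its nominal law in total variation.

(ii) With probability $1-o(1)$, at every step $t$ after the first $o(T)$, the conditional law of $x_{t+1}$ given the past is within $o(1)$ in total variation of

$$N\big(f(y_{t-D})+\bar u_{t-D},\,(1+\sigma^2)I\big).$$

(iii) For every $\varrho>0$, the expected fraction of steps with $|x_t-y_t|\le\varrho$ is at most $C\varrho^n+o(1)$.

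*Proof.* See the Appendix. ∎

By (i), the detection probability of any detector exceeds its false alarm probability by at most $o(1)$. By (ii), the agent goes where it was asked to go $D$ steps earlier.

The attacker first withholds about $T^{2/3}$ transitions. It then reports only points that the agent has already visited, in an order that follows the current commands. The agent itself is used to replenish this stock.

**Example 1.** Take a planar agent with $\bar u_t=\pm p$, where the sign changes every $D$ steps. Under the attack, its true and reported positions are drawn around centres at least $2|p|-2F$ apart. The rest of the formation sees it in its assigned place.

**Remark 1.** Any fixed number of agents can be attacked at once, with different delays. Replace their attacks by honest channels one at a time, counting the other attackers as part of the defender. The total variation errors add.

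## IV. Attack Detectability Condition

No detector can work for one fixed $f$ against every attacker, since the attacker might guess $f$. We therefore draw $f$ at random, from a distribution that the attacker knows and that does not depend on $T$.

Fix $f_0$ with $2f_0\in\mathcal F$, and a small $\epsilon>0$ depending only on $n$. For $j\ge1$, tile space by cubes of side $r_j=2^{-j}$, and keep those that meet $\mathcal B(j)$. On a kept cube $Q$, put

$$b_j(x)=\min\{1,\ \operatorname{dist}(x,\partial Q)/r_j^{1+\epsilon}\},\qquad f_j(x)=a_j\,b_j(x)\,g_{j,Q}.$$

Here $a_j=a_0r_j^{1+2\epsilon}$, and the $g_{j,Q}$ are independent $N(0,I)$ vectors. Elsewhere put $b_j=0$ and $f_j=0$.

The supremum norm and Lipschitz constant of $f_j$ are at most $a_0r_j^\epsilon\max_Q|g_{j,Q}|$, whose mean is at most $Ca_0r_j^\epsilon\sqrt j$. For small $a_0$, these bounds sum to at most $F/2$ with probability at least $1/2$. Let $\mathbb W$ be the law of $f=f_0+\sum_{j\ge1}f_j$ conditioned on this event. It is supported on $\mathcal F$.

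The detector is given $f$ and its coefficients. It selects the $j$ for which $r=r_j$ satisfies $\frac12<rT^{(1+\epsilon)/n}\le1$, and we drop this index. Put

$$\delta=r^\epsilon,\qquad f_*=f-f_j,\qquad \xi'_t=y_{t+1}-u_t-f_*(y_t).$$

Note that $Tr^n\le\delta$. For each kept cube $Q$ and each time $t\le T$, the detector forms

$$p'_Q=1+a^2\!\!\sum_{i<t,\ y_i\in Q}\!\!b(y_i)^2,\qquad S'_Q=\!\!\sum_{i<t,\ y_i\in Q}\!\!b(y_i)\,\xi'_i,$$

and the residual

$$\Psi_t=\sum_Q\Big(|p'_Qg_Q-aS'_Q|^2-np'_Q-|g_Q|^2+n\Big). \tag{2}$$

A report $y_t$, $t<T$, is *exceptional* if $b(y_t)<1$, if $|\xi'_t|<\delta$, or if it shares its cube with another such report. Let $\bar b$ be the average of $b^2$ over a kept cube. An alarm is raised unless all of the following hold:

- **(D1)** Every kept cube has at most $\log T$ reports, and $|\xi'_t|\le\log T$ for all $t$.
- **(D2)** At most $\delta T\log T$ reports are exceptional.
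- **(D3)** $\sum_{i<t}b(y_i)^2\ge\bar b\,t-\sqrt T\log T$ for all $t$.
- **(D4)** $\Psi_t\le3a\sqrt T\log^4T$ for all $t$.

**Theorem 2.** Let $n\ge5$, let Assumptions 1–3 hold, and draw $f$ from $\mathbb W$. Suppose that the commands depend on $f$ only through the reports. There is $c=c(n)>0$ such that the following hold, uniformly over such defenders and over all attackers. The probabilities include the draw of $f$.

(i) Without attack, the probability of an alarm tends to zero.

(ii) The probability tends to zero that there is no alarm while

$$\#\{t<T:\ |x_t-y_t|+|v_t-u_t|>T^{-c}\}>T^{1-c}.$$

*Proof.* We work under the unconditioned Gaussian law, and bound the probabilities of the bad events intersected with the conditioning event. Conditioning then at most doubles them. We also give $f_*$ to the attacker.

**Step 1: true data.** Put $\xi_t=z_t-f_*(x_t)$, and define $p_Q,S_Q$ from $(x_i,\xi_i)$ as above. Call a true point in a kept cube exceptional by the same three rules.

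Whatever the input, $x_{t+1}$ and $\xi_t$ are conditionally Gaussian with covariance $I$. In particular, their conditional densities are at most one. By Poisson summation, such a Gaussian integrates a bounded $r$-periodic function to its average, up to a negligible error. Hence the following hold overwhelmingly:

- the true data satisfy (D1) and (D2);
- $\sum_{i<t}b(x_i)^2\le\bar b\,t+\sqrt T\log T$ for all $t$;
- at most $\delta T\log T$ points $x_i$ fall in a cube containing a report $y_t$ with $t<i$.

Without attack, the states lie in $\mathcal B(R)\subset\mathcal B(j)$ overwhelmingly. The same estimates then give (D1)–(D3).

**Step 2: conservation of information.** Let $\mathcal G_t$ be generated by $f_*$ and by everything that the attacker and the controller have seen up to $x_t,y_t$. Inputs and reports depend on the $g_Q$ only through the observed transitions. Given $\mathcal G_t$, the $g_Q$ are therefore independent, with laws $N(aS_Q/p_Q,\ I/p_Q)$.

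Define

$$M_t=\mathbb E\Big[\sum_Q(|g_Q|^2-n)\,\Big|\,\mathcal G_t\Big],\qquad E_t=\sum_Q\Big|\frac{p'_Q}{p_Q}S_Q-S'_Q\Big|^2 .$$

Using $p'^2/p-p'\ge p'-p$, we obtain

$$\mathbb E[\Psi_t\mid\mathcal G_t]\ \ge\ a^2E_t+n\sum_Q(p'_Q-p_Q)-M_t . \tag{3}$$

Without attack, the left side equals $-M_t$. Under (D3) and Step 1, the middle term is at least $-2na^2\sqrt T\log T$.

The prior variance of $|g_Q|^2$ is $2n$. Its posterior variance is at least $2np_Q^{-2}\ge2n-4n(p_Q-1)$. The law of total variance gives $\mathbb EM_T^2\le4na^2T$. By Doob's inequality, $\max_t|M_t|\le a\sqrt T\log T$ with probability $1-o(1)$.

Only cubes with a report contribute to (2), and there are at most $T$ of them. Suppose that the true and reported data satisfy (D1) up to time $t$. Each summand is then a polynomial of degree two in an independent standard Gaussian vector, with nonconstant coefficients $O(a\log^2T)$. Thus, overwhelmingly,

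$$|\Psi_t-\mathbb E[\Psi_t\mid\mathcal G_t]|\le a\sqrt T\log^4T .$$

This proves (i). It also shows that, outside an event of probability $o(1)$, the absence of an alarm implies

$$E_t\le E:=6\sqrt T\log^4T/a=T^{1/2+1/n+O(\epsilon)}\qquad\text{for all }t\le T. \tag{4}$$

Assume from now on that (4), (D2) and the estimates of Step 1 hold.

**Step 3: reports are matched to true points.** Put $h=\sqrt{E/(\delta T)}$. Call $t$ *matched* if $y_t$ is not exceptional and its cube contains a non-exceptional true point $x_{i(t)}$ with

$$i(t)\le t,\qquad |\xi_{i(t)}-\xi'_t|\le h .$$

By (D2) and Step 1, only $O(\delta T\log T)$ times fail because of an exceptional point or because $i(t)>t$.

A non-exceptional report whose cube has no true point adds at least $\delta^2$ to $E_T$. A non-exceptional pair in one cube has $p_Q=p'_Q$, and adds $|\xi_{i(t)}-\xi'_t|^2$. These two causes therefore account for at most $E/\delta^2+E/h^2\le2\delta T$ further times.

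**Step 4: the match is the current point.** Call a cube *open* at time $t$ if, among indices below $t$, it has no report and exactly one true point, and that point has $b=1$ and $|\xi|\ge\delta$. An open cube adds at least $\delta^2/4$ to $E_t$. By (4), at most $4E/\delta^2$ cubes are open.

Let $\mathcal O_t$ be the union of the open cubes and the cube of $x_t$. Suppose that $t$ and $t+1$ are matched and $i(t+1)\le t$. Then $y_{t+1}\in\mathcal O_t$, and so

$$\operatorname{dist}\big(\bar u_t+e_t+f_*(y_t)+\xi_{i(t)},\ \mathcal O_t\big)\le h. \tag{5}$$

Here $i(t)$ is the first index $i\le t$ for which $x_i$ lies in the cube of $y_t$. With this definition, everything in (5) except $e_t$ is determined by $f$, the past and $w_t$, and is independent of $e_t$.

When at most $4E/\delta^2$ cubes are open, the conditional probability of (5) is thus at most

$$C\,E\,\delta^{-2}(h+r)^n\ \le\ T^{\frac{(n+2)^2-2n^2}{4n}+O(\epsilon)}+T^{-\frac12+\frac1n+O(\epsilon)}. \tag{6}$$

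For $n\ge5$ and small $\epsilon$, this is less than $\delta$. Hence (5) occurs at most $\delta T\log T$ times, overwhelmingly.

Consequently, all but $O(\delta T\log T)$ times $t$ have $t$ and $t+1$ matched, with $i(t)=t$ and $i(t+1)=t+1$. At such times $|x_t-y_t|\le\sqrt n\,r$, and

$$v_t-u_t=(x_{t+1}-y_{t+1})-\big(f_*(x_t)-f_*(y_t)\big)-(\xi_t-\xi'_t)=O(r+h).$$

Each of $r$, $h$ and $\delta$ is bounded by a negative power of $T$, which proves (ii). ∎

**Remark 2.** The detector uses only the agent's own reports and commands. If the agents' nonlinearities are drawn independently, Theorem 2 applies to each agent even when every channel of the network is compromised. To see this, condition on the other nonlinearities.

## V. Conclusion

For Lipschitz agents with Gaussian noise and bounded, Gaussian-watermarked commands, the attacker's lack of a model cannot prevent a sustained covert attack in dimensions up to four. From dimension five on it can, for suitably random nonlinearities known to the detector.

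The results are asymptotic, and the constants in the attack are far too large for practical use. Theorem 2 limits the number of falsified steps but does not exclude short attacks. Bounded disturbances, other watermarks, and detectors that must learn $f$ when $n\ge5$ are not covered.

## Appendix: Proof of Theorem 1

Put

$$A=T^{10^{-4}},\qquad T_0=8\lceil T/(8A)\rceil,\qquad B=T^{2/3}/A^3 .$$

The dimension enters through the inequality $r^n\ge r^4$ for $r\le1$.

Parts A and B build the initial stock. Parts C and D generate the reports, assuming access to a whole reservoir. Parts E and F show that the agent supplies all of the reservoir that is needed.

### A. Histogram Estimates

**Lemma 2.** Let $X_1,\dots,X_N$, with $N\le T$, be adapted to a filtration. Tile space by cubes of side $N^{-1/6}$. Given the past up to $X_i$, suppose that its mark is $N(f(X_i),I)$, and that $X_{i+1}$ falls in a cube $Q$ with probability at least $p_Q$. Each mark is revealed at the next step.

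Let $\hat f$ be the average mark in each cube, projected onto $\mathcal B(F)$, and zero in empty cubes. Overwhelmingly, on every cube meeting $\mathcal B(2R)$,

$$|\hat f-f|^2\le C\Big(N^{-1/3}+\frac{\log^4T}{Np_Q}\Big).$$

*Proof.* The disturbances at successive visits to a cube are independent. Overwhelmingly, the average of the first $k$ is at most $C\log T/\sqrt k$, for all $k$. If $Np_Q\ge\log^2T$, the cube has at least $Np_Q/2$ visits overwhelmingly. Otherwise the bound is trivial. The bias is $O(N^{-1/6})$. ∎

### B. Withholding Transitions

Let $\mu$ be the probability density proportional to $e^{-|x|}$.

**Lemma 3.** In the first $T_0$ steps the attacker can collect $\lfloor T^{2/3}/A^2\rfloor$ marked points and finish with $x_{T_0}=y_{T_0}$. Up to $o(1)$ in total variation, the transcript is nominal, and the collected points are independent of it and of each other, with density $\mu$.

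*Proof.* The attacker listens for $T_0/2$ steps and forms the estimate $\tilde f$ of Lemma 2. Put $g=\tilde f-f$. The states have conditional laws $N(m,(1+\sigma^2)I)$ with bounded $m$. Sum the bound of Lemma 2 over the $O(R^4T_0^{2/3})$ cubes meeting $\mathcal B(R)$. Overwhelmingly,

$$\sup_{|m|\le C}\int|g|^2\,\phi_{1+\sigma^2}(x-m)\,dx\le T_0^{-1/3+o(1)}. \tag{7}$$

Divide the remaining steps into blocks of four. In each block the attacker relays honestly, except with probability $p=T_0^{-1/3}/A$. In that case, in a block starting at $t$, it acts as follows.

- It applies independent inputs $v_t,v_{t+1}\sim\mu$ and $v_{t+2}\sim N(0,\sigma^2I)$.
- It generates $y_{t+1},y_{t+2},y_{t+3}$ from the model $\tilde f$, with fresh noise.
- It applies $v_{t+3}=\tilde f(y_{t+3})+u_{t+3}-\tilde f(x_{t+3})$ and reports $y_{t+4}=x_{t+4}$.

For $i=t,t+1$, it also tosses a coin with success probability

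$$1\{|z_i|\le R\}\,e^{-R}\mu(x_{i+1})/\mu(v_i).$$

This is at most one by the triangle inequality. If both coins succeed, it keeps $(x_{t+1},z_{t+1})$.

Given both successes, the density of $(x_{t+1},z_{t+1},x_{t+2})$ at $(x,z,x')$ is proportional to

$$\mu(x)\,\phi_1(z-f(x))\,1\{|z|\le R\}\,\mu(x').$$

The kept pair is therefore independent of $x_{t+2}$, and hence of the transcript. Removing the truncation changes its law negligibly. Each block yields a pair with probability at least $pe^{-2R}/2$, so enough pairs are collected overwhelmingly.

Let $\mathsf P$ and $\mathsf Q$ be the conditional laws of an honest and an altered block of the transcript. Given $x_{t+3}$, the law $\mathsf Q$ differs from $\mathsf P$ by bounded drifts

$$d_i=g(y_{t+i})\quad(i=0,1,2),\qquad d_3=g(y_{t+3})-g(x_{t+3}).$$

By convexity,

$$\chi^2(\mathsf Q\|\mathsf P)\le\tilde{\mathbb E}\,e^{\sum|d_i|^2}-1\le C\,\tilde{\mathbb E}\sum|d_i|^2,$$

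where $\tilde{\mathbb E}$ refers to doubled drifts. The relative entropy of $(1-p)\mathsf P+p\mathsf Q$ from $\mathsf P$ is at most $p^2\chi^2(\mathsf Q\|\mathsf P)$.

Except in the first block, which contributes $O(p^2)$, every state appearing in the $d_i$ has a mixture of the laws in (7). The chain rule bounds the total relative entropy by $p^2T_0^{2/3+o(1)}=o(1)$. Pinsker's inequality finishes the proof. ∎

Split the collected points into three equal parts. By Lemma 2, the first part gives an estimate $\hat f$ that overwhelmingly satisfies

$$|\hat f-f|\le T^{-1/10}\quad\text{on }\mathcal B(2R). \tag{8}$$

Since $\mu\ge T^{-o(1)}$ on $\mathcal B(R)$, the other two parts can be Poissonized and thinned to intensity $B$ on that ball. The second part becomes a pool. The third, with independent uniform heights, becomes the part of a reservoir below height $B$.

Outside $\mathcal B(R)$, the attacker simulates the positions of both processes; the marks there will not be needed. From now on we condition on the transcript up to $T_0$ and on an $\hat f$ satisfying (8).

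### C. Adding Noise Without Discarding Information

Put $\gamma=T^{-0.15}$ and $\omega=1+1/\gamma$. For $0<\nu\le1/(2\omega)$, an *exchange of weight $\nu$* maps $(z,\rho)$ to

$$z^+=z+\nu(\rho-z)+\eta,\qquad \rho^+=\rho-(z^+-z)/\gamma, \tag{9}$$

where $\eta\sim N(0,(2\nu-\omega\nu^2)I)$ is independent.

**Lemma 4.** Let $z\sim N(m,I)$ and $\rho\sim N(m',I/\gamma)$ be independent. Then $z^+$ and $\rho^+$ are independent Gaussians with the same covariances as before, and with means

$$m+\nu(m'-m)\qquad\text{and}\qquad m'-(\nu/\gamma)(m'-m).$$

For $0\le\nu_0\le1/(2\omega)$, the conditional law of $z+\nu_0(\rho-z)$ given $(z^+,\rho^+)$ is Gaussian, with covariance $VI$ and $V\ge\nu/4$.

*Proof.* The sum $z+\gamma\rho$ is unchanged, and it is independent of $d=\rho-z$. The difference becomes $d^+=(1-\omega\nu)d-\omega\eta$, which again has covariance $\omega I$. This gives the first claim. For the second, write

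$$z+\nu_0d=\frac{z+\gamma\rho}{1+\gamma}-\frac{1-\omega\nu_0}{\omega}\,d .$$

Its conditional variance per coordinate is $(1-\omega\nu_0)^2(2\nu-\omega\nu^2)\ge\nu/4$. ∎

### D. Generating the Reports

Set

$$\nu_0=A^2B^{-1/2},\qquad s_0=2\nu_0-\omega\nu_0^2,\qquad s_j=A^js_0 .$$

Let $J$ be the largest index with $s_J\le\gamma/A^2$; it is at most $10^4$. For $1\le j\le J$, put

$$\nu_j=As_j,\qquad \lambda_j=\frac{A^{1/2}}{s_{j-1}\sqrt B}.$$

For the current pool $\Pi$, define its fluctuation at scale $s$ by

$$\Delta_s(\zeta)=B^{-1}\sum_{x\in\Pi}\phi_s(\zeta-x)-1 .$$

Let $M=3\cdot10^4$, so that $A^M=T^3$. Put $L_0=I$ and $L_j=I-(I-P_{s_j})^M$ for $j\ge1$. With $\beta_j=(L_{j-1}-L_j)\Delta_{s_0}$, we have

$$\Delta_{s_0}=\sum_{j=1}^J\beta_j+\sum_{i=1}^Mc_i\Delta_{\sigma_i},\qquad c_i=(-1)^{i+1}\binom Mi,\quad \sigma_i=s_0+is_J. \tag{10}$$

Tile space by cubes of side $r=T^{-0.17}$. Give each cube an independent *reserve* $\rho\sim N(\hat f(\text{centre}),I/\gamma)$.

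To produce $y_{t+1}$, let $z$ be the mark of $y_t$, and let $\rho$ be the reserve of its cube. At $t=T_0$ the mark is read from the agent. The generator then runs *rounds* until one of them accepts. In each round it evaluates the functions in (10) at

$$\zeta=u_t+z+\nu_0(\rho-z).$$

With $\kappa=2^{-M-1}$, it takes one of the following branches.

- **Accept**, with probability $\kappa(1+\Delta_{s_0})$. Remove a pool point $y$, chosen with probability proportional to $\phi_{s_0}(y-\zeta)$. Report $y_{t+1}=y$, and update $\rho$ by (9) with $z^+=y-u_t$.
- **Blur $j$**, with probability $\kappa(\lambda_j-\beta_j)$. Apply an exchange of weight $\nu_j$ to $(z,\rho)$.
- **Return $i$**, for even $i$, with probability $\kappa|c_i|(1+\Delta_{\sigma_i})$. Remove a pool point chosen with probability proportional to $q_i=\phi_{\sigma_i}(\cdot-\zeta)$. Push it into the reservoir with kernel $q_i$.
- **Refill $i$**, for odd $i$, with probability $\kappa c_i(1-\Delta_{\sigma_i})$. Draw $G$ with $\Pr(G=k)=2^{-k-1}$ for $k\ge0$. Pop $G$ points with kernel $q_i$, and add them to the pool.
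- **Idle**, with probability $1-\kappa(2^M+\sum_j\lambda_j)$.

By (10), these numbers sum to one. If one of them is negative, the generator stops.

**Lemma 5.** Given a whole reservoir, the generator produces a transcript within $o(1)$ of nominal. In each of the first $T\log T$ rounds, the pool and the reservoir are within $O(T^{-2}\log T)$ of their Poisson laws.

*Proof.* The *state* consists of the history, the current $z$, the reserves, the pool and the reservoir. The history contains the transcript and the names of all branches taken. It does not contain earlier values of $\zeta$. The state evolves as a Markov chain.

**The ideal process.** In the ideal process, branches are drawn independently, with the probabilities above but with every $\Delta$ and $\beta$ replaced by zero. An acceptance is an exchange of weight $\nu_0$, followed by a fresh mark for the new report. Blurs are as above. The pool and the reservoir are Poisson and independent of everything else.

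By Lemma 4, given the history, $z$ and the reserves are independent Gaussians with covariances $I$ and $I/\gamma$.

**One real round.** Apply a real round to an ideal state. The function $\beta_j$ is a bounded linear combination of the $\Delta_s$ with $s\ge s_{j-1}$. Each $\Delta_s(\zeta)$ is a centred Poisson sum whose variance and jumps are at most $1/(Bs^2)\le A^{-4}$. Hence, overwhelmingly, $|\beta_j|\le\lambda_j$ and $|\Delta_{\sigma_i}|\le1$.

By Cauchy–Schwarz, treating the branch probabilities as signed weights therefore makes a negligible error. We now examine each branch.

*Accept.* By Lemma 1(a), this branch has mass $\kappa$ for each $\zeta$. It yields $y\sim N(\zeta,s_0I)$, a fresh mark, and an independent pool. This is exactly the ideal acceptance.

*Return.* By both parts of Lemma 1, this branch has its ideal mass for each $\zeta$, and leaves an independent pool and reservoir.

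*Refill.* Let $\mathsf P_k$ be the law of a pool with $k$ independent marked points of density $q_i$ added. By Lemma 1(a), weighting by $1-\Delta_{\sigma_i}$ turns $\mathsf P_0$ into $2\mathsf P_0-\mathsf P_1$. The pops then turn this into

$$\sum_{k\ge0}2^{-k-1}(2\mathsf P_k-\mathsf P_{k+1})=\mathsf P_0 .$$

This branch is also exact.

*Blur.* Condition on the new state and integrate out $\zeta$. By Lemma 4, the branch has density $\kappa(\lambda_j-P_V\beta_j(\bar\zeta))$ with respect to the ideal law of the new state. Here $V\ge As_j/4$, and the conditional mean $\bar\zeta$ is independent of the pool.

The operator $I-P_s$ is an integral of $-\frac12\nabla^2P_{s'}$ over $0<s'<s$. So $P_V(I-P_s)^M$ has a kernel of $L^1$ norm at most $C(s/V)^M$. Since $\mathbb E|\Delta_{s_0}|\le2$, we get

$$\mathbb E|P_V\beta_j(\bar\zeta)|\le CA^{-M}=CT^{-3}.$$

One real round thus differs from an ideal round by $O(T^{-3})$ in total variation. These errors add over rounds. Overwhelmingly, the ideal process uses at most $T\log T$ rounds. It remains to compare its transcript with the nominal one.

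**The ideal transcript.** Let $d_t$ be the mean of the reserve in use at the start of step $t$, minus $f(y_t)$. Let $\theta_t$ be defined by

$$\omega\theta_t=1-\prod(1-\omega\nu),$$

where the product runs over the exchanges in that step. By Lemma 4, given the branches,

$$y_{t+1}\sim N\big(u_t+f(y_t)+\theta_td_t,\ I\big),$$

and the mean of the reserve moves by $-(\theta_t/\gamma)d_t$.

The $\theta_t$ are independent and identically distributed, with $\nu_0\le\theta_t\le\gamma$. The expected number of blurs of type $j$ in one step is $\lambda_j$. Therefore

$$\bar\theta:=\mathbb E\theta_t\le\nu_0+\sum_j\lambda_j\nu_j\le CA^4T^{-1/3}.$$

The mean of a reserve is a convex combination of its initial value and of values of $f$ in its cube. If $|y_t|\le R$ and the cube has had $k$ earlier visits, (8) gives

$$|d_t|\le Cr+T^{-1/10}(1-\nu_0/\gamma)^k .$$

Always $|d_t|\le2F$, and $|y_t|>R$ has negligible probability.

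Condition on the branches of earlier steps, but not on those of step $t$. With $\theta,\theta'$ independent copies of $\theta_t$, the $\chi^2$ divergence of the law of $y_{t+1}$ from nominal is

$$\mathbb E\,e^{\theta\theta'|d_t|^2}-1\le C\bar\theta^2|d_t|^2 .$$

There are $O(R^4r^{-4})$ relevant cubes. By the chain rule and convexity, the relative entropy of the transcript is at most, up to a negligible term,

$$C\bar\theta^2\Big(Tr^2+R^4r^{-4}\,T^{-1/5}\,\frac{\gamma}{\nu_0}\Big)\le CA^8\big(T^{-1/150}+R^4T^{-1/300}\big)=o(1).$$

Pinsker's inequality finishes the proof. ∎

### E. Steering the Agent

The agent must visit each small region as often as the reports do. Aiming it with $\hat f$ alone is not accurate enough, so the attacker corrects the aiming errors afterwards.

In this part, put

$$\xi_t=z_t-\hat f(x_t),\qquad \xi'_t=y_{t+1}-u_t-\hat f(y_t),\qquad \psi_t=\phi_{\sigma^2}\big(\cdot-\bar u_t-\hat f(y_t)\big).$$

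Let $H_\alpha$ be the Hermite polynomials, so that $\mathbb EH_\alpha(\xi)=m^\alpha$ for $\xi\sim N(m,I)$. Define the differential operator

$$\mathsf T(\xi)=\sum_{1\le|\alpha|\le3}H_\alpha(\xi)\frac{(-\partial)^\alpha}{\alpha!}.$$

By Taylor's theorem,

$$\mathbb E\,\mathsf T(\xi)\psi=\psi(\cdot-m)-\psi+O(|m|^4\|\psi\|_{C^4}). \tag{11}$$

Split the times from $T_0$ onward into batches $I_1,I_2,\dots$ of length $k=\lceil T^{1/4}\rceil$. Put $\Gamma^i_1=0$ for $i=1,2,3$, and define

$$\Gamma^1_{j+1}=\frac1k\sum_{t\in I_j}\big(\mathsf T(\xi'_t)-\mathsf T(\xi_{t+D})\big)\psi_t,\qquad
\Gamma^{i+1}_{j+1}=-\frac1k\sum_{t\in I_j}\mathsf T(\xi_{t+D})\Gamma^i_j\quad(i=1,2). \tag{12}$$

For $t\in I_j$, let $\pi_t$ be the normalization of $\psi_t+\chi\sum_i\Gamma^i_j$. Here $\chi$ is a smooth cutoff with bounded derivatives, supported in $\mathcal B(R)$ and equal to one on $\mathcal B(R-1)$.

At time $t+D$, the attacker draws $X\sim\pi_t$ and applies $v_{t+D}=X-\hat f(x_{t+D})$. Thus $x_{t+D+1}=X+\xi_{t+D}$. In the first $D$ steps after $T_0$ it draws $X\sim\phi_{\sigma^2}$. It stops if $\pi_t$ is not a density, or if a true or reported state leaves $\mathcal B(R)$.

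Put $\ell=\sqrt{s_J}/A$, and tile space by cubes of side $\ell$. Note that $\ell^n\ge T^{-0.3}A^{-10}$.

**Lemma 6.** With probability $1-o(1)$, the following hold until the attack stops.

(a) We have $\pi_t=(1+o(1))\psi_t$ uniformly, and its derivatives of each fixed order are at most $T^{o(1)}$.

(b) At all times, and in every cube of side $\ell$ meeting $\mathcal B(3R)$, the numbers of true and reported states since $T_0$ differ by $o(B\ell^n)$.

*Proof.* Estimates that involve only the reports are proved under the nominal law, and transfer by Lemma 5. Estimates for the true states use (1) directly.

By (8), $\xi_t$ and $\xi'_t$ are conditionally $N(m_t,I)$ and $N(m'_t,I)$, with $|m_t|,|m'_t|\le T^{-1/10}$. Apply martingale concentration to the averages in (12), on a polynomially fine grid. Since $k^{-1/2}\le T^{-1/10}$, induction on $i$ gives, for each fixed $\alpha$,

$$|\partial^\alpha\Gamma^i_j|\le T^{-i/10+o(1)}\phi_{\sigma^2}\quad\text{on }\mathcal B(R).$$

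Outside $\mathcal B(R-1)$ these functions are negligible, both uniformly and in $L^1$. Each $\Gamma^i_j$ integrates to zero. So the cutoff and the normalization have negligible effect, and (a) follows.

The conditional density of $x_{t+D+1}$ is $P_1\pi_t(\cdot-m_{t+D})$. The nominal conditional density of $y_{t+1}$ is $P_1\psi_t(\cdot-m'_t)$. Sum their difference over $t$.

In this sum, replace each shift of $\psi_t$, $\Gamma^1_j$ and $\Gamma^2_j$ by the corresponding operator $I+\mathsf T$, and omit the shift of $\Gamma^3_j$. By (11), the Taylor errors total $T^{3/5+o(1)}$. The martingale errors total $T^{1/2+o(1)}$.

By (12), what remains from a complete batch is

$$k\,P_1\sum_i\big(\Gamma^i_j-\Gamma^i_{j+1}\big).$$

These terms telescope, and an incomplete batch contributes at most $kT^{o(1)}$. The $D$ unpaired steps at each end contribute $O(D)$. The summed densities therefore differ by at most $T^{3/5+o(1)}$, uniformly in space and time.

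The counts in a cube then differ by at most

$$T^{3/5+o(1)}\ell^n+C\sqrt{T\ell^n}\,\log T=o(B\ell^n).\qquad∎$$

### F. The Reservoir Does Not Run Out

The attacker knows the reservoir below a curve $K(x)$, and initially $K\equiv B$. Pops and pushes move this curve together with the points.

Given $z_t$ and the past, the next true state has a known density $q$, namely a translate of the current aiming density. On observing $x_{t+1}$, the attacker draws an exponential $\tau$, raises $K$ by $\tau q$, and enters $x_{t+1}$ on the new curve. By Lemma 1(b), applied above $K$, this has the same law as uncovering the next point of an existing reservoir.

For $t>T_0$, the attacker computes $y_{t+1}$ before it enters $x_{t+1}$. The mark of each report is then available when it is needed, and $y_{t+1}$ does not depend on $w_t$.

In addition to the earlier stopping rules, the attack stops in any of these cases:

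- some $\tau$ or $G$ exceeds $\log^2T$;
- some $\zeta$ or $z_t$ leaves $\mathcal B(R)$;
- more than $T\log T$ rounds are used;
- $\|K-B\|_\infty>B/2$.

After stopping it relays. Before stopping, one round or one true step changes $K$ by at most $T^{1/3}$, so pops meet only known points. The real attack can therefore be coupled to agree with the generator of Lemma 5 until it stops.

By Lemmas 5 and 6, every stopping rule except the last has probability $o(1)$. We show the same for the last.

By Lemma 5 and Poisson concentration, with probability $1-o(1)$ the following hold in every round and for every cube $Q$ of side $\ell$ meeting $\mathcal B(3R)$:

- the pool has $(1+o(1))B\ell^n$ points in $Q$;
- the reservoir has $(\vartheta+o(1))B\ell^n$ points over $Q$ below height $\vartheta B$, for each $\vartheta\in\{3/4,1,5/4\}$.

Known points are conserved. They enter as true states, leave as reports, and otherwise only move between the pool and the reservoir. With Lemma 6(b), it follows that

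$$\#\{\text{reservoir points over }Q\text{ below }K\}=(1+o(1))B\ell^n. \tag{13}$$

Consider the first moment at which $\|K-B\|_\infty>B/2$. This norm is still at most $B$. Outside $\mathcal B(3R)$, the function $K-B$ is negligible.

This function is a sum of $T^{1+o(1)}$ terms $\pm\tau q$. Each $q$ is a Gaussian of variance at least $s_J$, or a translated aiming density. For $m=4\cdot10^4$, its derivatives of order $m$ are thus bounded by $T^2s_J^{-m/2}$. The Landau–Kolmogorov inequality gives

$$\|\nabla K\|_\infty\le CB^{1-1/m}\big(T^2s_J^{-m/2}\big)^{1/m}\le CB\sqrt{A/s_J}.$$

So $K$ varies by $O(B/\sqrt A)=o(B)$ on each cube of side $\ell$. On some cube meeting $\mathcal B(3R)$, it is therefore everywhere below $3B/4$ or everywhere above $5B/4$. Either case contradicts (13). Hence the attack stops with probability $o(1)$.

Claim (i) of Theorem 1 now follows from Lemmas 3 and 5. Claim (ii) follows from (8) and Lemma 6(a), since $T_0+D=o(T)$. Finally, for $t>T_0$ and before stopping, $x_{t+1}$ has conditional density at most one given the past and $y_{t+1}$. This gives (iii). ∎
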